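\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{target}{Theorem A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\oa}{\overline{\mathbf{a}}}
\newcommand{\ob}{\overline{\mathbf{b}}}
\newcommand{\oL}{\overline{\mathbf{L}}}
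\newcommand{\hW}{\widehat{\mathbf{W}}}
\newcommand{\tW}{\widetilde{\mathbf{W}}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\E}{\bm{\mathcal{E}}}
\newcommand{\T}{\mathcal{T}^\star}
\newcommand{\fn}[1]{\|#1\|_F}
\DeclareMathOperator{\rank}{rank}

\title{One Exchange at a Time: \\ A Short Proof of the Error Bound for Sequential Rank-1 Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank linear model can be trained by fitting one rank-1 component, subtracting it from the labels, and repeating.
Vandchali, Liao and Kyrillidis bounded the training error of this procedure when each fit is inexact.
They use singular vector perturbation theory, assume that the numerical errors are small relative to the spectral gaps, and obtain factors that grow exponentially with the rank.
We give a proof, about half a page long, that uses only an orthogonal projection and the triangle inequality.
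It yields a stronger statement: for all data, the final residual is at most the best rank-$r$ residual plus the sum of the numerical errors.
\end{abstract}

\begin{tcolorbox}[colback=gray!8,colframe=gray!40,arc=8pt]
\begin{center}\textbf{Summary Card}\end{center}
\textbf{Research genesis:} The main theorem of \cite{VLK} concerns only the sum of the learned components, but its proof controls every component separately.

\smallskip
\textbf{Methodology:} Start from any rank-$r$ model and replace its rank-1 pieces, one at a time, by the pieces that the algorithm outputs. Each replacement costs at most the numerical error of that step.

\smallskip
\textbf{Theoretical implications:} Numerical errors enter the training error additively, whatever the spectrum.

\smallskip
\textbf{Limitations:} The argument needs a linear model and the squared loss.
\end{tcolorbox}

\section{Introduction}

Deflation builds a low-rank model in stages, each of which fits what the earlier stages left unexplained. The idea goes back to Hotelling's work on principal components \cite{Hot}, and it allows the rank of a model to be chosen during training. In practice each stage is solved approximately, so every later stage receives a perturbed problem.

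\textbf{Our setting.}
We consider the procedure studied by Vandchali, Liao and Kyrillidis \cite[Algorithm 2]{VLK}. Given inputs $\X\in\R^{d\times n}$, labels $\Y\in\R^{m\times n}$ and a target rank $r\ge1$, it computes, for $k=1,\dots,r$,
\begin{equation}\label{eq:alg}
\Y_1=\Y;\qquad (\ba_k,\bb_k)=\texttt{rank-1}(\Y_k,\X);\qquad \Y_{k+1}=\Y_k-\bb_k\ba_k^\top\X .
\end{equation}
The sub-routine \texttt{rank-1} attempts to minimize $\fn{\Y_k-\bb\ba^\top\X}$ over $\ba\in\R^d$ and $\bb\in\R^m$. The learned model is $\hW:=\sum_{k=1}^r\bb_k\ba_k^\top$. The main theorem of \cite{VLK}, recalled below as Theorem A, bounds the training error $\fn{\Y-\hW\X}$ in terms of the errors of the sub-routine.

\textbf{Motivation.}
The proof in \cite{VLK} compares \eqref{eq:alg} with an error-free run. It describes both runs through the Eckart--Young theorem, compares their singular values by Weyl's inequality and their singular vectors by Wedin's theorem, checks that the gaps survive the perturbation, and unrolls a recurrence. This work keeps the two runs close to each other, which a small training error does not require. We track only how well the \emph{current} residual can still be fitted with the rank that \emph{remains}.

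\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textit{A short proof.} Appendix~\ref{app:main} proves Theorem A in full. It uses no cited result and no perturbation theory.
\item \textit{A stronger bound.} The same proof removes the gap and smallness hypotheses, allows arbitrary labels, and replaces the exponential factors by the optimal constant $1$ (Theorem~\ref{thm:main}).
\item \textit{Generalization.} As a supplement, one further lemma gives parameter recovery bounds for noiseless and noisy labels, again without the theorems of Weyl and Wedin.
\end{itemize}

\section{Background}

We write $\langle\mathbf{A},\mathbf{B}\rangle=\operatorname{tr}(\mathbf{A}^\top\mathbf{B})$. The associated norm is $\fn{\cdot}$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The singular values $\sigma_1(\mathbf{A})\ge\sigma_2(\mathbf{A})\ge\cdots$ are padded with zeros, and $\sigma_{\max}=\sigma_1$. Empty sums equal $0$ and empty products equal $1$.

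\textbf{Problem setup.}
Let $\Y=\sum_{k=1}^p\sigma_k^\star\bu_k^\star\bv_k^{\star\top}$ be a singular value decomposition (SVD), with $p=\rank(\Y)$. Let $\T_k:=\sigma_k^\star-\sigma_{k+1}^\star$, which equals the gap $\min\{\min_{j>k}|\sigma_k^\star-\sigma_j^\star|,\sigma_k^\star\}$ used in \cite{VLK}. The labels are \emph{noiseless} if $\Y=\W^\star\X$ for some $\W^\star\in\R^{m\times d}$. We assume nothing about the sub-routine, and measure its accuracy as in \cite{VLK}.

\begin{definition}[Numerical error]\label{def:err}
Let $(\oa_k,\ob_k)$ be any minimizer of $\fn{\Y_k-\bb\ba^\top\X}$. The numerical error of step $k$ is
\[
\bd_k:=\bb_k\ba_k^\top-\ob_k\oa_k^\top .
\]
We also set $\bd_0:=\mathbf{0}$.
\end{definition}

A minimizer exists because the matrices $\bb\ba^\top\X$ form a closed set: they are the matrices of rank at most one whose rows lie in the row space of $\X$. The result to be proved is the following.

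\begin{target}[{\cite[Theorem 1]{VLK}}]
Let the labels be noiseless. Suppose that, for $1\le k\le r$, we have $\fn{\bd_k}>0$ and
\[
\sigma_{\max}(\X)\sum_{k'=0}^{k-1}\fn{\bd_{k'}}\prod_{j=k'+1}^{k-1}\Big(2+\frac{6\sigma_j^\star}{\T_k}\Big)<\frac12\min_{j>k}|\sigma_k^\star-\sigma_j^\star| .
\]
Then
\begin{equation}\label{eq:target}
\fn{\Y-\hW\X}\le\sum_{k=r+1}^p\sigma_k^\star+\sigma_{\max}(\X)\sum_{k=1}^r\sum_{k'=0}^k\fn{\bd_{k'}}\prod_{j=k'+1}^k\Big(2+\frac{6\sigma_j^\star}{\T_k}\Big).
\end{equation}
\end{target}

In some formulas of \cite{VLK} these products have $\T_j$ in place of $\T_k$. Our proof covers both readings.

\textbf{Related works.}
The argument of \cite{VLK} follows the analysis of inexact Hotelling deflation in \cite{LKBK}. The later work \cite{SLK} treats a parallel version of \eqref{eq:alg}, again through the theorems of Weyl and Wedin. Errors that accumulate across layers also appear in sparse sequential regression \cite{CDXZ}. We know of no proof of Theorem A other than the original one.

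\textit{Gap-free deflation.}
Drineas and Ipsen \cite{DI} make the general point that low-rank approximation errors are stable without a gap. Allen-Zhu and Li \cite{AL} and Jambulapati et al.\ \cite{JKL} analyze deflation for principal components without gaps. Closest in spirit to our bound is \cite[Theorem 1]{JKL}, which uses Cauchy interlacing to show that a relative guarantee on captured variance passes from one component to many with no loss. There, each computed direction is projected out of a positive semidefinite matrix, and the outputs are orthonormal. In \eqref{eq:alg} an arbitrary rank-1 matrix is subtracted, so that result does not apply directly. Other analyses of deflation cover private matrix approximation \cite{HR} and nearly orthogonally decomposable tensors, where perturbation errors do not accumulate \cite{MHG}.

\textit{Greedy best-fit subspaces.}
The textbook proof that \emph{exact} greedy fitting finds a best-fit subspace chooses a basis of the competing subspace adapted to the greedy directions \cite[Theorem 3.1]{BHK}. Our Lemma~\ref{lem:exchange} is a one-step regression form of this classical idea. What we add is its application to the residuals of the \emph{inexact} run, which makes the comparison of two runs unnecessary.

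\section{Error accumulation during training}

Our main result compares the learned model with an arbitrary competitor of rank at most $r$. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\X$ and $\Y$ be arbitrary, let $\hW$ be the output of \eqref{eq:alg}, and let $\bd_k$ be as in Definition~\ref{def:err}. For every $\W\in\R^{m\times d}$ of rank at most $r$,
\begin{equation}\label{eq:main}
\fn{\Y-\hW\X}\le\fn{\Y-\W\X}+\sum_{k=1}^r\fn{\bd_k\X}.
\end{equation}
In particular, for noiseless labels,
\begin{equation}\label{eq:noiseless}
\fn{\Y-\hW\X}\le\Big(\sum_{k=r+1}^p(\sigma_k^\star)^2\Big)^{1/2}+\sigma_{\max}(\X)\sum_{k=1}^r\fn{\bd_k},
\end{equation}
and Theorem A holds.
\end{theorem}

To see why the errors add, consider before step $k$ the smallest residual that can still be reached with the remaining $r-k+1$ components. An exact step does not increase this quantity, and an inexact step increases it by at most $\fn{\bd_k\X}$. The quantity starts as the best rank-$r$ residual and ends as the training error.

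\begin{remark}
The weight of $\sigma_{\max}(\X)\fn{\bd_1}$ in \eqref{eq:target} is at least $8^{r-1}$. In \eqref{eq:noiseless} every error has weight $1$, and none of these weights can be lowered. Take $\X=\mathbf{I}_r$ and $\Y=\operatorname{diag}(r,r-1,\dots,1)$. Let every step be exact, except that step $k$ underestimates the $k$th diagonal entry by some $\eta\in(0,1)$. The later steps remove the later diagonal entries, so the training error is $\eta=\fn{\bd_k}$ and \eqref{eq:noiseless} is an equality.
\end{remark}

\section{Generalization of the learned model}\label{sec:gen}

This section is not needed for Theorem A. It shows that the recovery guarantees of \cite{VLK} also have short proofs, which are given in Appendix~\ref{app:gen}. Here $\X$ has rank $d$, and we write $\sigma_{\min}(\X)=\sigma_d(\X)$ and $\kappa(\X)=\sigma_{\max}(\X)/\sigma_{\min}(\X)$.

\textbf{Noiseless labels.}
Let $(\ba_k^\star,\bb_k^\star)$ and $\Y_k^\star$ denote the components and residuals of a run of \eqref{eq:alg} in which every step is exact.

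\begin{theorem}\label{thm:clean}
If $\Y=\W^\star\X$, then
\begin{equation}\label{eq:total}
\fn{\W^\star-\hW}\le\frac{\big(\sum_{k>r}(\sigma_k^\star)^2\big)^{1/2}}{\sigma_{\min}(\X)}+\kappa(\X)\sum_{k=1}^r\fn{\bd_k}.
\end{equation}
If moreover $k\le r$ and $\T_1,\dots,\T_k>0$, then
\begin{equation}\label{eq:comp}
\sum_{i=1}^k\fn{\bb_i\ba_i^\top-\bb_i^\star\ba_i^{\star\top}}\le\kappa(\X)\sum_{k'=1}^k\fn{\bd_{k'}}\prod_{j=k'+1}^k\Big(1+\frac{2\sigma_j^\star}{\T_j}\Big).
\end{equation}
\end{theorem}

This sharpens \cite[Theorem 2]{VLK} and drops its smallness hypothesis. For the componentwise bound we use the reading with $\T_j$, which is the one that the recurrence in \cite{VLK} produces. Gaps enter only when individual components are to be identified.

\textbf{Noisy labels.}
The next bound is deterministic and places no restriction on the noise.

\begin{theorem}\label{thm:noisy}
If $\Y=\W^\star\X+\E$, then
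\[
\fn{\W^\star-\hW}\le\kappa(\X)\bigg[\Big(\sum_{k>r}\sigma_k(\W^\star)^2\Big)^{1/2}+\Big(2\sum_{k<r}\fn{\bd_k}^2\Big)^{1/2}+\fn{\bd_r}\bigg]+\frac{2\sqrt{2r}\,\|\E\|_2}{\sigma_{\min}(\X)} .
\]
\end{theorem}

Suppose that $\E$ has independent $\mathcal{N}(0,\varepsilon^2)$ entries, that $m\le n$ as in the proof in \cite{VLK}, and that $0<\gamma\le1/2$. By Theorem~\ref{thm:gauss}, the last term is $O\big(\varepsilon\sqrt{rn\log(1/\gamma)}/\sigma_{\min}(\X)\big)$ with probability at least $1-\gamma$. This gives a gap-free form of \cite[Theorem 3]{VLK}.

\section{Limitations}

The exchange argument relies on orthogonality in the squared loss, so it says nothing about nonlinear networks. We also do not bound the work needed to make $\bd_k$ small. That work can depend on the spectrum and on $k$, so the equal weights in \eqref{eq:noiseless} do not conflict with the benefit of front-loaded training observed in \cite{VLK}. Finally, the componentwise bound \eqref{eq:comp} is still exponential in $k$, and we do not claim that it is tight.

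\section{Conclusion}

The training error of sequential rank-1 regression can be bounded by turning a competitor into the learned model, one rank at a time. This proves the main theorem of \cite{VLK} without its spectral hypotheses, and shows that the numerical errors contribute at most their sum. A natural next question is the correct dependence on $k$ in \eqref{eq:comp}.

\begin{thebibliography}{99}

\bibitem{VLK} M.~Alizadeh Vandchali, F.~Liao, and A.~Kyrillidis. One rank at a time: Cascading error dynamics in sequential learning. arXiv:2505.22602, 2025.

\bibitem{Hot} H.~Hotelling. Analysis of a complex of statistical variables into principal components. \emph{Journal of Educational Psychology}, 24, 1933.

\bibitem{LKBK} F.~Liao, J.~L. Kim, C.~Barnum, and A.~Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. In \emph{ICML}, 2024. arXiv:2310.04283.

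\bibitem{SLK} B.~Su, F.~Liao, and A.~Kyrillidis. AdaPaD: Adaptive parallel deflation for PEFT with self-correcting rank discovery. arXiv:2605.10741, 2026.

\bibitem{CDXZ} K.~Chen, R.~Dong, W.~Xu, and Z.~Zheng. Statistically guided divide-and-conquer for sparse factorization of large matrix. arXiv:2003.07898, 2020.

\bibitem{DI} P.~Drineas and I.~C.~F. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670, 2018.

\bibitem{AL} Z.~Allen-Zhu and Y.~Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. In \emph{NIPS}, 2016.

\bibitem{JKL} A.~Jambulapati, S.~Kumar, J.~Li, S.~Pandey, A.~Pensia, and K.~Tian. Black-box $k$-to-$1$-PCA reductions: Theory and applications. In \emph{COLT}, 2024. arXiv:2403.03905.

\bibitem{HR} M.~Hardt and A.~Roth. Beyond worst-case analysis in private singular vector computation. In \emph{STOC}, 2013. arXiv:1211.0975.

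\bibitem{MHG} C.~Mu, D.~Hsu, and D.~Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. arXiv:1705.10404.

\bibitem{BHK} A.~Blum, J.~Hopcroft, and R.~Kannan. \emph{Foundations of Data Science}. Cambridge University Press, 2020.

\bibitem{VL} V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Annals of Statistics}, 41(6), 2013.

\bibitem{BSW} F.~Bunea, Y.~She, and M.~H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Annals of Statistics}, 39(2), 2011. arXiv:1004.2995.

\bibitem{EY} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1, 1936.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.

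\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} and Theorem A}\label{app:main}

The proof rests on one fact: a competitor can trade one of its ranks for the best rank-1 fit at no cost.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\M\in\R^{m\times n}$, let $(\oa,\ob)$ minimize $\fn{\M-\bb\ba^\top\X}$, and let $s\ge1$. For every $\W$ of rank at most $s$ there is a $\W'$ of rank at most $s-1$ such that
\[
\fn{\M-\ob\,\oa^\top\X-\W'\X}\le\fn{\M-\W\X}.
\]
\end{lemma}

\begin{proof}
If $\W=\mathbf{0}$, take $\W'=\mathbf{0}$ and use minimality. Otherwise let $C$ be the column space of $\W$. Choose a unit vector $\bq\in C$ such that the orthogonal projection of $\ob$ onto $C$ is a multiple of $\bq$, and put
\[
\W':=\W-\bq\bq^\top\W .
\]
The columns of $\W'$ lie in $C\cap\bq^\perp$. Hence $\rank(\W')\le s-1$, and these columns are orthogonal to both $\ob$ and $\bq$. So for each of the two choices $\bL=\ob\,\oa^\top\X$ and $\bL=\bq(\W^\top\bq)^\top\X$ we have $\langle\bL,\W'\X\rangle=0$, and therefore
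\begin{equation}\label{eq:swap}
\fn{\M-\bL-\W'\X}^2=\fn{\M-\bL}^2+\Big(\fn{\W'\X}^2-2\langle\M,\W'\X\rangle\Big).
\end{equation}
The bracket does not depend on $\bL$. By minimality, the right side is thus no larger for the first choice than for the second. For the second choice, the left side is $\fn{\M-\W\X}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\W_1=\W$. For $k=1,\dots,r$, apply Lemma~\ref{lem:exchange} to $\Y_k$ and $\W_k$ with $s=r-k+1$. This gives a matrix $\W_{k+1}$ of rank at most $r-k$. Since $\Y_{k+1}=\Y_k-\ob_k\oa_k^\top\X-\bd_k\X$, the triangle inequality yields
\[
\fn{\Y_{k+1}-\W_{k+1}\X}\le\fn{\Y_k-\W_k\X}+\fn{\bd_k\X}.
\]
Summing over $k$ proves \eqref{eq:main}, because $\W_{r+1}=\mathbf{0}$ and $\Y_{r+1}=\Y-\hW\X$.

If $\Y=\W^\star\X$, take $\W=\sum_{k\le\min\{r,p\}}\bu_k^\star\bu_k^{\star\top}\W^\star$, so that $\Y-\W\X=\sum_{k=r+1}^p\sigma_k^\star\bu_k^\star\bv_k^{\star\top}$. Together with $\fn{\bd_k\X}\le\sigma_{\max}(\X)\fn{\bd_k}$, this gives \eqref{eq:noiseless}.

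Finally, $\big(\sum_{k>r}(\sigma_k^\star)^2\big)^{1/2}\le\sum_{k>r}\sigma_k^\star$. In the double sum of \eqref{eq:target}, the terms with $k'=k$ add up to $\sum_{k=1}^r\fn{\bd_k}$, and all other terms are nonnegative. Hence \eqref{eq:noiseless} implies \eqref{eq:target}, which proves Theorem A.
\end{proof}

\section{Proofs of Theorems~\ref{thm:clean} and \ref{thm:noisy}}\label{app:gen}

\textbf{Proof overview.}
Both supplementary results use the next lemma, which compares excess loss with squared distance to the optimum. Its lower bound is an analogue of the curvature lemma of Vu and Lei \cite{VL}, and we use it in the same way. The noise term is handled by the standard argument for reduced-rank regression \cite{BSW}.

\begin{lemma}\label{lem:quad}
Let $\oL$ be a matrix of rank at most one nearest to $\M$ in Frobenius norm. Let $\rho=\sigma_2(\M)/\sigma_1(\M)$, with $\rho=0$ if $\M=\mathbf{0}$. Every $\bL$ of rank at most one satisfies
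\[
(1-\rho)\fn{\bL-\oL}^2\le\fn{\M-\bL}^2-\fn{\M-\oL}^2\le(1+\rho)\fn{\bL-\oL}^2 .
\]
\end{lemma}

\begin{proof}
The case $\M=\mathbf{0}$ is immediate. Otherwise write $\sigma_i=\sigma_i(\M)$. By Theorem~\ref{thm:ey}, in suitable orthonormal bases,
\[
\M=\begin{pmatrix}\sigma_1&0\\0&\bR\end{pmatrix},\qquad
\oL=\begin{pmatrix}\sigma_1&0\\0&0\end{pmatrix},\qquad
\bL=\begin{pmatrix}\alpha&\bx^\top\\ \by&\bN\end{pmatrix},\qquad \|\bR\|_2=\sigma_2 .
\]
The middle expression of the lemma equals $\fn{\bL-\oL}^2-2\langle\bR,\bN\rangle$. Since $\rank(\bL)\le1$, we have $\alpha\bN=\by\bx^\top$. Thus $\sigma_1\bN=(\sigma_1-\alpha)\bN+\by\bx^\top$, and the triangle and AM--GM inequalities give
\[
2\sigma_1\fn{\bN}\le(\sigma_1-\alpha)^2+\fn{\bN}^2+\|\bx\|_2^2+\|\by\|_2^2=\fn{\bL-\oL}^2 .
\]
As $\rank(\bN)\le1$, it follows that $2|\langle\bR,\bN\rangle|\le2\sigma_2\fn{\bN}\le\rho\fn{\bL-\oL}^2$.
\end{proof}

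Write $\bL_k=\bb_k\ba_k^\top\X$, $\oL_k=\ob_k\oa_k^\top\X$ and $\bL_k^\star=\bb_k^\star\ba_k^{\star\top}\X$. Let $\bP$ be the orthogonal projector onto the row space of $\X$. For $\bL=\bb\ba^\top\X$ we have
\begin{equation}\label{eq:proj}
\fn{\Y_k-\bL}^2=\fn{\Y_k\bP-\bL}^2+\fn{\Y_k-\Y_k\bP}^2 .
\end{equation}
A leading SVD term of $\Y_k\bP$ has the form $\bb\ba^\top\X$. By \eqref{eq:proj} and Theorem~\ref{thm:ey}, $\oL_k$ is therefore nearest to $\Y_k\bP$ among \emph{all} matrices of rank at most one. We pass between predictions and parameters using
\begin{equation}\label{eq:convert}
\sigma_{\min}(\X)\fn{\mathbf{A}}\le\fn{\mathbf{A}\X}\le\sigma_{\max}(\X)\fn{\mathbf{A}} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:clean}}

Inequality \eqref{eq:total} follows from \eqref{eq:noiseless} and \eqref{eq:convert}.

For \eqref{eq:comp}, let $j\le k$. Noiseless labels give $\Y_j\bP=\Y_j$ and $\Y_j^\star\bP=\Y_j^\star$. So each step of the exact run removes a leading SVD term, and $\Y_j^\star$ has singular values $\sigma_j^\star,\sigma_{j+1}^\star,\dots$. Lemma~\ref{lem:quad} and the minimality of $\oL_j$ give, respectively,
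\[
\frac{\T_j}{\sigma_j^\star}\fn{\oL_j-\bL_j^\star}^2\le\fn{\Y_j^\star-\oL_j}^2-\fn{\Y_j^\star-\bL_j^\star}^2,
\qquad
0\le\fn{\Y_j-\bL_j^\star}^2-\fn{\Y_j-\oL_j}^2 .
\]
The right sides add up to $2\langle\Y_j-\Y_j^\star,\oL_j-\bL_j^\star\rangle$. By Cauchy--Schwarz,
\[
\fn{\oL_j-\bL_j^\star}\le\frac{2\sigma_j^\star}{\T_j}\fn{\Y_j-\Y_j^\star}.
\]
Let $S_j=\sum_{i=1}^j\fn{\bL_i-\bL_i^\star}$. Since $\fn{\Y_j-\Y_j^\star}\le S_{j-1}$ and $\bL_j=\oL_j+\bd_j\X$, we obtain
\[
S_j\le\Big(1+\frac{2\sigma_j^\star}{\T_j}\Big)S_{j-1}+\fn{\bd_j\X},\qquad S_0=0 .
\]
Iterating and applying \eqref{eq:convert} gives \eqref{eq:comp}. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}

Let $\W$ be a rank-$r$ truncated SVD of $\W^\star$. Construct $\W_1=\W,\W_2,\dots,\W_{r+1}=\mathbf{0}$ as in Appendix~\ref{app:main}, but choose $\bq$ using $\bb_k$ instead of $\ob_k$. Then \eqref{eq:swap} holds with $\M=\Y_k$ and $\W'=\W_{k+1}$, both for $\bL=\bL_k$ and for $\bL=(\W_k-\W_{k+1})\X$. The latter matrix has the form $\bb\ba^\top\X$, also when $\W_k=\mathbf{0}$. Subtracting the two identities and using the minimality of $\oL_k$, we get
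\[
\fn{\Y_{k+1}-\W_{k+1}\X}^2-\fn{\Y_k-\W_k\X}^2\le\fn{\Y_k-\bL_k}^2-\fn{\Y_k-\oL_k}^2\le2\fn{\bd_k\X}^2 .
\]
The last step uses \eqref{eq:proj} and Lemma~\ref{lem:quad} with $\M=\Y_k\bP$.

Sum this inequality over the run in which the last step is replaced by the exact step $(\oa_r,\ob_r)$. The output of that run is $\tW=\hW-\bd_r$, which has rank at most $r$, and we obtain
\[
\fn{\Y-\tW\X}^2\le\fn{\Y-\W\X}^2+\eta^2,\qquad \eta:=\Big(2\sum_{k<r}\fn{\bd_k\X}^2\Big)^{1/2}.
\]
Put $z=\fn{(\W^\star-\tW)\X}$, $\tau=\fn{(\W^\star-\W)\X}$ and $\nu=\sqrt{2r}\,\|\E\|_2$. The matrix $(\tW-\W)\X$ has rank at most $2r$ and Frobenius norm at most $z+\tau$, so its singular values sum to at most $\sqrt{2r}\,(z+\tau)$. Substituting $\Y=\W^\star\X+\E$ and expanding gives
\[
z^2\le\tau^2+\eta^2+2\langle\E,(\tW-\W)\X\rangle\le\tau^2+\eta^2+2\nu(z+\tau).
\]
Equivalently, $(z-\nu)^2\le(\tau+\nu)^2+\eta^2$, so $z\le\tau+\eta+2\nu$. Since $\fn{(\W^\star-\hW)\X}\le z+\fn{\bd_r\X}$, the theorem follows from \eqref{eq:convert}. \qed

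\section{Supporting theorems}

These standard results are used only in Section~\ref{sec:gen} and Appendix~\ref{app:gen}.

\begin{theorem}[Eckart--Young, rank one \cite{EY}]\label{thm:ey}
The matrices of rank at most one nearest to $\M$ in Frobenius norm are exactly the leading terms $\sigma_1(\M)\bu_1\bv_1^\top$ of the singular value decompositions of $\M$.
\end{theorem}

\begin{theorem}[{\cite[Theorem II.13]{DS}}]\label{thm:gauss}
Let $\E\in\R^{m\times n}$ have independent $\mathcal{N}(0,\varepsilon^2)$ entries, and let $0<\gamma<1$. With probability at least $1-\gamma$,
\[
\|\E\|_2\le\varepsilon\big(\sqrt m+\sqrt n+\sqrt{2\log(1/\gamma)}\big).
\]
\end{theorem}

\end{document}
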